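# Sampling the Hamming Ball: Approximation Schemes for Sharpness in Fully Connected Binary Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware training of a binary network requires finding the worst weight flips within a budget, and then finding weights that withstand them. The guarantees known for Hamming-SAM rest on approximate submodularity or weak interactions. We give approximation schemes that need neither. They apply to fully connected networks with $n$ weights in $\{-1,+1\}$, sign activations and a fixed number of logits, with flips chosen separately for each example.

Our main theorem is that every such network has a subnetwork with $O(\varepsilon^{-2})$ neurons per hidden layer that determines its worst-case behavior on all inputs simultaneously, up to an $\varepsilon$ fraction of flips in each layer. This size is independent of width, depth and input dimension.

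As a result, the fewest flips that cause an error can be found within an additive $\varepsilon n$ in randomized time $2^{O(1/\varepsilon^2)}\mathrm{poly}(n)$. Under the randomized Gap Exponential Time Hypothesis, this exponent is optimal already at depth five. For sufficiently wide architectures of depth $L$, we also find a globally flattest interpolator of $m$ examples, up to $\varepsilon n$ in radius, in randomized time $2^{O(L/\varepsilon^4)}\mathrm{poly}(n,m)$.

## 1 Introduction

Tran [1] recently proposed Hamming-SAM, which transfers sharpness-aware minimization [2] to binary weights through the objective

$$
\min_{w\in\{-1,+1\}^n}\mathcal L_{\rm adv}(w;k),\qquad 
\mathcal L_{\rm adv}(w;k)=\max_{d_H(w,w')\le k}\hat{\mathcal L}(w').
$$

That paper asks how discrete flatness can be measured and optimized. Its ascent guarantees assume a large submodularity ratio or small interactions between flips. Its descent guarantee is local and concerns the unperturbed loss.

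Networks with sign activations can violate these assumptions badly. At a flat solution, every single flip may leave the loss unchanged while a coordinated set of flips destroys the prediction. Replacing the network by a smaller one also looks unpromising, because any error in a pre-activation can change a sign, and later layers can amplify the change.

We show that a smaller network nevertheless suffices. A random subnetwork need not make the same predictions as the original. However, the two can be driven to the same outputs at nearly the same cost in flips.

**Contributions.** For fully connected sign networks with a fixed number of logits and per-example perturbations, we prove:

1. a sampling theorem that is uniform over inputs, outputs and budgets (Theorem 5.1);
2. an additive approximation scheme for the ascent step, which returns both an estimate of the flip radius and an attack (Theorem 5.2);
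3. a matching running-time lower bound under Gap-ETH (Theorem 5.3);
4. an additive approximation scheme for the global minimization over wide architectures (Theorem 5.4), together with a width-independent generalization bound (Corollary 5.5).

## 2 Related Work

**Sharpness and bit flips.** The per-example objective is the Boolean version of the $1$-sharpness of Foret et al. [2]. The flip radius is a discrete relative of the all-layer margin of Wei and Ma [3]. Rakin et al. [4] find damaging flips by a greedy heuristic, Duong et al. [5] study verification against several flips, and Wurm [6] studies the complexity of parameter robustness in ReLU networks. We know of no earlier approximation scheme for the flip radius of a deep sign network.

**Sampling dense problems.** Our approach follows the approximation schemes for dense constraint satisfaction [7, 8]. For constraints on two Boolean variables, a sample of $O(\varepsilon^{-4})$ variables and an exponential factor $2^{O(1/\varepsilon^2)}$ are known to suffice [9, 10]. Here the constraints have unbounded arity, the number of layers is arbitrary, and one sample must serve every input. Comparing convex sets through sampled support functions, as we do, is a method from zonoid approximation [11].

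**Network compression.** Barron and Klusowski [12] and Daniely and Granot [13] use sampling to approximate the outputs of networks with continuous activations. Rauchwerger et al. [14] obtain input-uniform compression from weak regularity, and note that the direct Monte Carlo argument depends on the input. We preserve the cost of reaching each output, which remains stable under discontinuous activations.

**Learning with a margin.** Guessing a few examples that determine a margin classifier is a technique of Ben-David and Simon [15]. Diakonikolas et al. [16] prove nearly tight exponential bounds for proper agnostic learning of one margin halfspace. We use the guessing technique, with the perceptron potential, for the first layer only.

## 3 The Geometry of Bit-Flip Attacks

### 3.1 Networks and the Flip Radius

Throughout, $\langle u,v\rangle=\operatorname{avg}_i u_iv_i$ is the **normalized** inner product.

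Fix widths $n_0,\dots,n_L$, where $L\ge2$ and the number $n_L$ of logits is a constant. A network has matrices $W^l\in\{\pm1\}^{n_l\times n_{l-1}}$, so $n=\sum_l n_ln_{l-1}$. On input $a^0=x\in\{\pm1\}^{n_0}$ it computes fields and hidden states

$$
\zeta^l_j=\langle W^l_j,a^{l-1}\rangle,\qquad 
a^l_j=\operatorname{sign}(n_{l-1}\zeta^l_j-\theta^l_j)\quad(l<L).
$$

Its output is $f_w(x)=\zeta^L$, which lies in $\mathcal Y=\{-1,-1+2/n_{L-1},\dots,1\}^{n_L}$.

Each threshold is *admissible*: it is an integer with $|\theta^l_j|<n_{l-1}$ and with parity opposite to that of $n_{l-1}$. Every nonconstant sign neuron with these weights has such a threshold. Thresholds can be trained but are not attacked.

Let $\rho_l(w,w')$ be the fraction of weights in layer $l$ on which $w$ and $w'$ differ. We measure the vector $\rho$ in either of two norms:

$$
\|\rho\|_H=\sum_l\frac{n_ln_{l-1}}n\,|\rho_l|,\qquad \|\rho\|_\infty=\max_l|\rho_l|.
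$$

The first equals $d_H(w,w')/n$. The second gives each layer its own budget. Statements written with $\|\cdot\|$ hold for both.

An *example* is a pair $z=(x,T)$, where the nonempty set $T\subseteq\mathcal Y$ lists the outputs counted as errors. Its *flip radius*, and the per-example objective on $m$ examples, are

$$
r(w;z)=\min\{\|\rho(w,w')\|:f_{w'}(x)\in T\},\qquad
\mathcal L_{\rm ex}(w;\kappa)=\frac1m\,\#\{i:r(w;z_i)\le\kappa\}.
$$

For $\|\cdot\|_H$ and the 0–1 loss, $\mathcal L_{\rm adv}(w;k)\le\mathcal L_{\rm ex}(w;k/n)$, and either one vanishes exactly when the other does.

### 3.2 From Weights to Trajectories

A *trajectory* from $x$ is a sequence $a^0=x,a^1,\dots,a^L$ with arbitrary sign vectors in the hidden layers and $a^L\in\mathcal Y$. Compute its fields $\zeta^l$ from $a^{l-1}$ using the unperturbed weights, and set

$$
h^l_j(a,\zeta)=\frac12\left(\frac{1+a\theta^l_j}{n_{l-1}}-a\zeta\right)_+,\tag{1}
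$$

$$
\operatorname{cost}_l=\operatorname{avg}_j h^l_j(a^l_j,\zeta^l_j)\quad(l<L),\qquad
\operatorname{cost}_L=\tfrac12\operatorname{avg}_j|a^L_j-\zeta^L_j|.\tag{2}
$$

**Proposition 3.1 (Cost of a Trajectory).** *If $w'$ follows a given trajectory on $x$, then $\rho_l(w,w')\ge\operatorname{cost}_l$ for every $l$. Some $w'$, computable in polynomial time, follows the trajectory with equality in every layer. Hence*

$$
r(w;x,T)=\min\{\|\operatorname{cost}(a)\|:a^0=x,\ a^L\in T\}.\tag{3}
$$

The proof is in Appendix A.1. Formula (3) removes the discontinuity of the sign function. Indeed, $0\le h^l_j\le1$ on $\{\pm1\}\times[-1,1]$, and for fixed $a^l$, a change in the fields satisfies

$$
|\Delta\operatorname{cost}_l|\le\tfrac12\operatorname{avg}_j|\Delta\zeta^l_j|.\tag{4}
$$

**Remark 3.2 (Scale of the radius).** The layerwise radius can be constant at every depth. Take odd widths, one logit, zero thresholds, and all weights and inputs equal to $+1$. If at most a quarter of one layer is negative, making a neuron of the next layer negative costs at least a quarter of its weights. By induction, a budget of $1/16$ per layer leaves the logit positive.

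## 4 Sampled Ascent: Formulation and Algorithm

**Definition 4.1 (Sketch).** A *sketch* has the same input and output layers as the architecture, hidden layers of arbitrary sizes, weights in $[-1,1]$, and thresholds admissible for the architecture. Its fields are normalized inner products. Its costs and radius are defined by (1)–(3). The widths appearing in (1), in $\mathcal Y$ and in $\|\cdot\|_H$ remain those of the architecture.

Every network is a sketch. To *resample* a hidden layer is to replace it by independent uniform draws from its neurons. Each draw keeps its threshold and its incoming and outgoing weights.

The *$D$-sample* $S$ of a network $w$ is obtained by independently resampling every hidden layer wider than $D$ to size $D$. The other layers are retained.

> **Algorithm 1: Sampled Ascent**
>
> **Input:** a network $w$, an example $z=(x,T)$ and a size $D$.
>
> **Phase 1: Solve a subnetwork.** Draw the $D$-sample $S$. Compute $r(S;z)$ and a minimizing trajectory by dynamic programming over the layers.
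>
> **Phase 2: Lift the attack.** Restore the sampled layers one at a time. Choose the states of each restored layer by the linear program and rounding of Lemma A.1. Convert the final trajectory into weights $w'$ by Proposition 3.1.
>
> **Output:** $r(S;z)$ and $w'$.

## 5 Theoretical Analysis

### 5.1 A Uniform Sampling Theorem

**Theorem 5.1 (Uniform Sampling).** *Let $S$ be the $D$-sample of any network $w$. There are random variables $e_1,\dots,e_L\ge0$, depending only on $w$ and the sample, with the following property. Every trajectory of either $w$ or $S$ has a counterpart in the other, with the same input and output, whose cost in each layer $l$ is larger by at most $e_l$. In particular,*

$$
\sup_z|r(S;z)-r(w;z)|\le\|e\|.
$$

*Moreover:*

1. *$\mathbb E\,e_l\le40/\sqrt D$ for every $l$.*
2. *For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\max_l e_l\le\frac{22+3\sqrt{\ln(2L/\delta)}}{\sqrt D}.$$
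3. *Some outcome of the sampling has $\max_l e_l\le40/\sqrt D$.*

The difficulty is that an attack is chosen after the sample has been seen. A union bound over the $2^D$ states of a sampled layer gives only constant error. We instead use minimax duality to eliminate the states. What remains is an average of Lipschitz functions of three scalars, which converges uniformly at rate $D^{-1/2}$. The proof is in Appendix A.

### 5.2 Approximation Guarantee for the Ascent Step

**Theorem 5.2 (Ascent).** *Let $\varepsilon\in(0,1)$. Take $D=\lceil C\varepsilon^{-2}\rceil$ for $\|\cdot\|_H$, or $D=\lceil C\varepsilon^{-2}\ln(2L)\rceil$ for $\|\cdot\|_\infty$, where $C$ is a sufficiently large absolute constant. With probability at least $0.9$ over the sample, Algorithm 1 satisfies, for every example $z=(x,T)$,*

$$
|r(S;z)-r(w;z)|\le\varepsilon,\qquad f_{w'}(x)\in T,\qquad \|\rho(w,w')\|\le r(w;z)+\varepsilon.
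$$

*Its expected running time per example is $2^{O(D)}\mathrm{poly}(n)$.*

The proof is in Appendix A.5. Taking the minimum over the training examples estimates, within $\varepsilon n$, the radius at which $\mathcal L_{\rm adv}$ first becomes positive.

The theorem also handles any loss of the logits on one input, including cross-entropy. Run the algorithm for each of the polynomially many singletons $T$, and keep the attack of highest loss among those of size at most $\kappa+\varepsilon$. Its loss is at least the true maximum over radius $\kappa$.

### 5.3 Optimality of the Running Time

Randomized Gap-ETH [17, 18] asserts the existence of $c_0,\delta_0>0$ with the following property. No bounded-error algorithm running in time $O(2^{c_0N})$ distinguishes satisfiable 3-CNF formulas with $N$ clauses from those in which every assignment violates at least $\delta_0N$ clauses.

**Theorem 5.3 (Matching Lower Bound).** *Assume randomized Gap-ETH. There is $c>0$ such that no bounded-error algorithm running in time $2^{c/\varepsilon^2}\mathrm{poly}(n)$ distinguishes $r(w;z)\le\varepsilon$ from $r(w;z)>2\varepsilon$. This holds for either norm, with $L=5$ and one logit. For every fixed $\tau\in(0,1/4]$, it holds on instances with $\varepsilon=\Theta(n^{-\tau})$.*

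Under this hypothesis, the cost of measuring the Hamming radius within $n^{1-\tau}$ flips is therefore $\exp(\Theta(n^{2\tau}))$ for these values of $\tau$, up to a constant factor in the accuracy.

Simply replicating the variables of a sparse constraint problem would give the exponent $1/\varepsilon$. To reach $1/\varepsilon^2$, we spread every variable over the same neurons with a Hadamard transform. The proof is in Appendix B.

### 5.4 Global Minimization

**Theorem 5.4 (Globally Flattest Networks).** *Let $0<\varepsilon\le\kappa\le1$, and suppose $n_0,\dots,n_{L-1}\ge C\varepsilon^{-2}\ln(2L)$, where $C$ depends only on $n_L$. Given $m$ examples, a randomized algorithm returns binary weights and admissible thresholds $\hat w$ for this architecture such that, with probability at least $0.9$,*

$$
\mathcal L_{\rm ex}(\hat w;\kappa-\varepsilon)\le\min_w\mathcal L_{\rm ex}(w;\kappa).
$$

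*The minimum ranges over weights and thresholds. The running time is $2^{O(L/\varepsilon^4)}m^{O(1/\varepsilon^2)}\mathrm{poly}(n)$. If the minimum is zero, time $2^{O(L/\varepsilon^4)}\mathrm{poly}(n,m)$ suffices.*

The last case applies to the original objective of [1] with the 0–1 loss. If any network has $\mathcal L_{\rm adv}(w;k)=0$, the algorithm finds one with $\mathcal L_{\rm adv}(\hat w;k-\varepsilon n)=0$.

### 5.5 Generalization

**Corollary 5.5.** *Fix any widths and $\kappa\in(0,1]$. With probability at least $1-\delta$ over $m$ i.i.d. examples, every network satisfies*

$$
\Pr_{(x,T)}[f_w(x)\in T]\le\mathcal L_{\rm ex}(w;\kappa)+C\sqrt{\frac{L\kappa^{-4}+\kappa^{-2}\ln(2m)+\ln(2/\delta)}m},
$$

*where $C$ depends only on $n_L$.*

At any fixed $k/n<1/2$, the compression bound of [1] has complexity of order $n$. It applies to more general models and uses the smaller loss $\mathcal L_{\rm adv}$. In our setting, Corollary 5.5 removes the dependence on $n$. Theorem 5.4 and Corollary 5.5 are proved in Appendix C.

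## 6 Conclusion

At a fixed relative accuracy, the worst-case response of a fully connected sign network to weight flips is determined by a bounded number of neurons in each hidden layer. This gives approximation schemes for the per-example ascent and, in wide architectures, for the global minimization. Under Gap-ETH, the dependence of the ascent on the accuracy cannot be improved.

## References

1. B.-H. Tran. Navigating the Boolean hypercube: Sharpness-aware minimization directly in discrete loss landscapes. NeurIPS, 2026. arXiv:2611.36343.
2. P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.
3. C. Wei, T. Ma. Improved sample complexities for deep neural networks and robust classification via an all-layer margin. ICLR, 2020.
4. A. S. Rakin, Z. He, D. Fan. Bit-flip attack: Crushing neural network with progressive bit search. ICCV, 2019.
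5. H. Duong, T. Le, H. Nguyen, T. Nguyen. Towards verifying neural networks against multi-parameter bit-flip perturbations. arXiv:2610.08876.
6. A. Wurm. Security properties of neural networks as decision problems. arXiv:2609.39768.
7. S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. JCSS, 1999.
8. N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski. Random sampling and approximation of MAX-CSPs. JCSS, 2003.
9. M. Rudelson, R. Vershynin. Sampling from large matrices: An approach through geometric functional analysis. JACM, 2007.
10. C. Mathieu, W. Schudy. Yet another algorithm for dense max cut: Go greedy. SODA, 2008.
11. J. Bourgain, J. Lindenstrauss, V. Milman. Approximation of zonoids by zonotopes. Acta Mathematica, 1989.
12. A. Barron, J. Klusowski. Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090.
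13. A. Daniely, E. Granot. Generalization bounds for neural networks via approximate description length. NeurIPS, 2019.
14. L. Rauchwerger, S. Jegelka, R. Levie. Neural networks with dense computational graphs are not universal approximators. arXiv:2602.07618.
15. S. Ben-David, H. U. Simon. Efficient learning of linear perceptrons. NIPS, 2000.
16. I. Diakonikolas, D. Kane, P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. NeurIPS, 2019.
17. I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC, 2016.
18. P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. ICALP, 2017.
19. A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.
20. C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. JCSS, 1991.
21. N. Ailon, B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. SIAM Journal on Computing, 2009.
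22. M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, 1999.

# Appendix

## A Proofs for Sampling and the Ascent Step

### A.1 Proof of Proposition 3.1

Consider a hidden neuron with prescribed inputs $a^{l-1}$ and prescribed state $a$. The integer $q=a(n_{l-1}\zeta-\theta)$ is odd, and the neuron has state $a$ exactly when $q\ge1$.

One flip changes $q$ by $\pm2$, so at least $(1-q)_+/2$ flips are needed. This many helpful flips are available, since making all helpful flips gives $q=n_{l-1}-a\theta\ge1$. Dividing the count by $n_{l-1}$ gives (1).

Similarly, moving a logit from $\zeta^L_j$ to $a^L_j$ takes exactly $n_{L-1}|a^L_j-\zeta^L_j|/2$ flips.

Different neurons have disjoint incoming weights, so all these changes can be made together. By induction over the layers, the resulting network follows the trajectory. ∎

### A.2 Exchanging One Layer

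Fix a hidden layer $l$ of a sketch, and hold its two neighboring layers fixed. A neuron $j$ of layer $l$ is described by its incoming weights $u_j$, its outgoing weights $v_j$ and its cost function $h_j$.

Let $p$ be a sign vector on layer $l-1$, let $\mu\in[0,1]$, and let $\lambda$ be a vector on layer $l+1$ with entries in $[-1,1]$. Define

$$
\phi_j(p,\mu,\lambda)=\min_{a=\pm1}\left[\mu\,h_j(a,\langle u_j,p\rangle)+\frac a2\langle v_j,\lambda\rangle\right].
$$

Then $-1/2\le\phi_j\le1$, where the upper bound follows by choosing $a$ to make the second term nonpositive. For two finite lists $U,U'$ of such neurons, put

$$
\Gamma(U,U')=\sup_{p,\mu,\lambda}\left|\operatorname{avg}_{j\in U}\phi_j-\operatorname{avg}_{j\in U'}\phi_j\right|.
$$

**Lemma A.1 (Exchange).** *Suppose two sketches differ only in layer $l$, which is $U$ in the first and $U'$ in the second. Any trajectory of the first becomes a trajectory of the second by replacing only $a^l$, in such a way that $\operatorname{cost}_l$ and $\operatorname{cost}_{l+1}$ each increase by at most*

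$$
\Gamma(U,U')+2/\sqrt{|U'|}.
$$

*The other costs are unchanged. For rational data, the replacement can be found in expected polynomial time.*

*Proof.* Let $p=a^{l-1}$. The given cost and next-layer field are

$$
c=\operatorname{avg}_U h_j(a_j,\langle u_j,p\rangle),\qquad \zeta=\operatorname{avg}_U a_jv_j.
$$

For $\pi\in[0,1]^{U'}$, give each neuron $j\in U'$ the state $+1$ with probability $\pi_j$, independently. Let $c'$ and $\zeta'$ be the resulting cost and field. Their expectations $c(\pi)$ and $\zeta(\pi)$ are affine in $\pi$. Consider

$$
\begin{aligned}
\Psi(\pi)&=(c(\pi)-c)_++\tfrac12\operatorname{avg}_q|\zeta_q(\pi)-\zeta_q|\\
&=\max_{\mu,\lambda}\left[\mu(c(\pi)-c)+\tfrac12\langle\zeta(\pi)-\zeta,\lambda\rangle\right].
\end{aligned}
$$

The bracket is affine in $\pi$ and linear in $(\mu,\lambda)$, and both domains are compact and convex. We may therefore exchange minimum and maximum. The minimum over $\pi$ then separates across neurons:

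$$
\min_\pi\Psi(\pi)=\max_{\mu,\lambda}\left[\operatorname{avg}_{U'}\phi_j-\operatorname{avg}_U\left(\mu h_j(a_j,\langle u_j,p\rangle)+\frac{a_j}2\langle v_j,\lambda\rangle\right)\right].
$$

Each term in the second average is at least $\phi_j$, so $\min_\pi\Psi\le\Gamma(U,U')$. A minimizer is found by linear programming.

Draw the states from this minimizer, and let

$$
Y=|c'-c(\pi)|+\tfrac12\operatorname{avg}_q|\zeta'_q-\zeta_q(\pi)|.
$$

The variance of $c'$ is at most $1/(4|U'|)$, and that of each $\zeta'_q$ is at most $1/|U'|$. Hence $\mathbb EY\le1/\sqrt{|U'|}$. Redraw until $Y\le2/\sqrt{|U'|}$, which takes at most two trials in expectation. Then

$$
(c'-c)_++\tfrac12\operatorname{avg}_q|\zeta'_q-\zeta_q|\le\Gamma(U,U')+2/\sqrt{|U'|}.
$$

The first term bounds the increase in $\operatorname{cost}_l$. By (4), the second bounds the increase in $\operatorname{cost}_{l+1}$. No other cost involves $a^l$. ∎

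### A.3 The Discrepancy of a Sample

**Lemma A.2.** *If $U'$ consists of $N$ independent uniform draws from $U$, then $\mathbb E\,\Gamma(U,U')\le18/\sqrt N$. With probability at least $1-\delta$,*

$$
\Gamma(U,U')\le\frac{9+1.1\sqrt{\ln(2/\delta)}}{\sqrt N}.
$$

*Proof.* We use the vector contraction inequality [19]. If $\Phi_1,\dots,\Phi_N$ are $B$-Lipschitz in the Euclidean norm, and $(y_1,\dots,y_N)$ ranges over a bounded family of tuples of vectors, then

$$
\mathbb E\sup\sum_s\xi_s\Phi_s(y_s)\le\sqrt2B\;\mathbb E\sup\sum_{s,i}\xi_{si}y_{si},
$$

where all the $\xi$'s are independent uniform signs.

The function $\phi_j$ depends on the three scalars $\mu$, $\langle u_j,p\rangle$ and $\langle v_j,\lambda\rangle$. Its Lipschitz constants in these are $1$, $1/2$ and $1/2$, so we can take $B=\sqrt{3/2}$. For fixed draws $j_1,\dots,j_N$,

$$
\mathbb E\sup_p\frac1N\sum_s\xi_s\langle u_{j_s},p\rangle
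=\operatorname{avg}_i\mathbb E\left|\frac1N\sum_s\xi_su_{j_s,i}\right|\le\frac1{\sqrt N}.
$$

The same bound holds for $\lambda$. The coordinate $\mu$ contributes $\mathbb E(\operatorname{avg}_s\xi_s)_+\le1/(2\sqrt N)$.

Let $\Gamma_+$ and $\Gamma_-$ be the two one-sided suprema in the definition of $\Gamma$. Symmetrization and contraction give

$$
\mathbb E\,\Gamma_\pm\le2\sqrt3\cdot\frac{2.5}{\sqrt N}\le\frac9{\sqrt N}.
$$

Both suprema are nonnegative, as $\mu=0$, $\lambda=0$ shows. Thus $\Gamma\le\Gamma_++\Gamma_-$, which proves the expectation bound.

Changing one draw changes each supremum by at most $3/(2N)$. McDiarmid's inequality gives $\Pr[\Gamma_\pm>9/\sqrt N+t]\le e^{-8Nt^2/9}$. A union bound over the two signs finishes the proof. ∎

### A.4 Proof of Theorem 5.1

For $0\le l\le L-1$, let $S_l$ have the original layers up to $l$ and the layers of $S$ above $l$. Then $S_0=S$ and $S_{L-1}=w$, and $S_{l-1}$ differs from $S_l$ only in layer $l$.

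If layer $l$ is resampled, let $\Gamma_l$ be the discrepancy between its two versions in these sketches, and set $\eta_l=\Gamma_l+2/\sqrt D$. Otherwise set $\eta_l=0$. In particular, $\eta_0=\eta_L=0$. These quantities do not depend on an input or a trajectory.

Both versions of a resampled layer have at least $D$ neurons. We can therefore apply Lemma A.1 along the sequence of sketches in either direction, with error at most $\eta_l$ at layer $l$. Only the exchanges at layers $l-1$ and $l$ affect $\operatorname{cost}_l$. The transfer property follows with

$$
e_l=\eta_{l-1}+\eta_l.
$$

Both norms are monotone on nonnegative vectors, so (3) gives the bound on the radii.

The variable $\Gamma_l$ depends only on the draws in layers $l$ and $l+1$. Conditionally on the latter, Lemma A.2 applies with $N=D$.

- Its expectation bound gives $\mathbb E\eta_l\le20/\sqrt D$, which proves part 1.
- Its tail bound, with failure probability $\delta/L$ per layer, proves part 2.
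- For part 3, fix the draws in the order $l=L-1,\dots,1$, each time choosing an outcome with $\Gamma_l\le18/\sqrt D$. ∎

### A.5 Proof of Theorem 5.2

For sufficiently large $C$, we have $\|e\|\le\varepsilon/2$ with probability at least $0.9$. For $\|\cdot\|_H$ this follows from part 1 of Theorem 5.1 and Markov's inequality. For $\|\cdot\|_\infty$ it follows from part 2.

Form a layered graph whose vertices are $x$, the at most $2^D$ states of each hidden layer of $S$, and the elements of $T$. Label each edge between consecutive layers by its cost in (2). Then (3) is a shortest-path problem for $\|\cdot\|_H$ and a bottleneck-path problem for $\|\cdot\|_\infty$. Since $|T|\le(n+1)^{n_L}$, both take time $2^{O(D)}\mathrm{poly}(n)$.

Phase 2 performs the exchanges from $S_0$ to $S_{L-1}$ in expected polynomial time. They preserve the output, and the final attack has size at most $r(S;z)+\|e\|\le r(w;z)+2\|e\|$. ∎

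## B Proof of the Lower Bound

### B.1 The Reduction

The linear-size gap-preserving reductions of [20] transfer Gap-ETH to bounded-degree Max-Cut. Precisely, there are constants $\Delta\in\mathbb N$, $\gamma\in(0,1)$ and $c_1>0$ for which the following problem has no bounded-error algorithm running in time $O(2^{c_1M})$.

> Given a multigraph with $M$ vertices, edge set $E$ and maximum degree at most $\Delta$, and an integer $1\le g\le|E|$, distinguish maximum cut at least $g$ from maximum cut at most $g-\gamma M$.

After adding isolated vertices and adjusting the constants, we may assume that $M$ is a large power of four.

Fix an even integer $K\ge3840\Delta/\gamma$, put $\Lambda=K\sqrt M$, and let $t\ge1$ be an integer. Let $H$ be the Sylvester Hadamard matrix of order $M$, with its rows multiplied by independent random signs as in [21]. Thus $HH^\top=H^\top H=MI$.

We say that a neuron *fires* when its state is $+1$. The network is as follows.

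**Input and layer 1.** The input is the all-ones vector of length $M+1$. Each first-layer neuron has weights summing to $1$ and threshold $0$, so either state can be obtained with at most one flip.

There are two banks, each with $M$ groups of $K^2$ neurons. Let $y,y'\in\mathbb Z^M$ be the vectors of group sums, and put $u=Hy$ and $u'=Hy'$. Every form $\pm u_i\pm u'_j$ is a sum of all first-layer states with weights $\pm1$, and takes even values.

**Layer 2.** For even $b$, a test "form $\ge b$" is a neuron with threshold $b-1$. For each vertex $i$, include $\Delta$ copies of each of the four tests

$$
\pm(u_i-u'_i)\ge0,\qquad \pm(u_i+u'_i)\ge-2\Lambda.
$$

For each edge $ij$, oriented arbitrarily, include the two tests

$$
\pm(u_i-u'_j)\ge2\Lambda.
$$

Repeat the entire list $t$ times.

**Layers 3–5.** All remaining weights are $+1$.

- Layer 3 has $4\Lambda$ neurons, each firing when at least $P=t(4\Delta M+g)$ tests fire.
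- Layer 4 has $4tM\Lambda$ neurons, each firing when at least half of layer 3 fires.
- Layer 5 is one logit, and $T$ is the set of its positive values.

All thresholds are admissible. We have $n_1=2K^2M$ and $4\Delta tM\le n_2\le5\Delta tM$. Comparing the five layer sizes gives $n_1n_2\le n\le6n_1n_2$, so $n=\Theta(tM^2)$. Set

$$
F=\frac{\gamma tM\Lambda}{16},\qquad \varepsilon=\frac F{2n}=\Theta(M^{-1/2}).
$$

### B.2 A Large Cut Gives a Cheap Attack

Let $\sigma\in\{\pm1\}^M$ cut at least $g$ edges, and put $v=H^\top\sigma/\sqrt M$. Then $H(Kv)=\Lambda\sigma$. Each $v_s$ is a normalized sum of independent signs, so $\mathbb Ev_s^4\le3$.

Set $y_s=y'_s$ to the even integer in $[-K^2,K^2]$ nearest to $Kv_s$. This requires $\rho_1\le1/M\le\varepsilon$.

The error $|y_s-Kv_s|$ is at most $1$ if $|v_s|\le K$, and at most $K|v_s|\le v_s^2$ otherwise. Its second moment is therefore at most $4$. The vector

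$$
d=u-\Lambda\sigma=H(y-Kv)
$$

consequently satisfies $\mathbb E\sum_id_i^2\le4M^2$. By Markov's inequality and Cauchy–Schwarz, $\sum_i|d_i|\le4M^{3/2}$ with probability at least $3/4$.

If $d$ were zero, all vertex tests and one test per cut edge would hold, giving at least $P$ firing tests. Such a test on indices $i,j$ can be made to fire with at most $(|d_i|+|d_j|)/2$ flips. The total is at most

$$
5\Delta t\sum_i|d_i|\le20\Delta tM^{3/2}.
$$

Hence $\rho_2\le120\Delta tM^{3/2}/n\le\varepsilon$, by the choice of $K$. Layers 3 and 4 now fire without further flips, and the logit is positive. Thus $r\le\varepsilon$ in both norms.

### B.3 A Small Cut Excludes Cheap Attacks

Suppose the maximum cut is at most $g-\gamma M$. Consider any attack with at most $F$ flips, and define $u,u'$ from its first-layer states. Call a test *nearly true* if its form, with the original weights, is at least $b-\Lambda/4$.

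Call a vertex *good* if its four tests are nearly true. A good vertex satisfies

$$
|u_i-u'_i|\le\Lambda/4,\qquad |u_i|\le5\Lambda/4.
$$

Partition the vertices according to whether $u_i\ge0$. An edge joining good vertices on the same side has $|u_i-u'_j|\le3\Lambda/2$, so neither of its tests is nearly true.

Every edge has at most one nearly true test. Each bad vertex loses at least $\Delta$ vertex tests and meets at most $\Delta$ edges. The total number of nearly true tests is therefore at most $P-\gamma tM$.

We now follow the attack through the layers.

- A test that is not nearly true needs more than $\Lambda/8$ flips to fire. So at most $P-\gamma tM+8F/\Lambda=P-\gamma tM/2$ tests fire.
- A layer-3 neuron then needs at least $\gamma tM/2$ flips to fire. So at most $\Lambda/8$ of them fire.
- A layer-4 neuron then needs at least $\Lambda$ flips to fire. So at most $F$ of them fire.

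The unnormalized logit is at most $-4tM\Lambda+2F+2F<0$. Hence $r>F/n=2\varepsilon$ for $\|\cdot\|_H$, and therefore also for $\|\cdot\|_\infty$. This holds for every choice of the random signs.

### B.4 Proof of Theorem 5.3

Take $t=\lceil M^{1/(2\tau)-2}\rceil$. Then $n=\mathrm{poly}(M)$ and $\varepsilon=\Theta(n^{-\tau})$. Also $\varepsilon^{-2}\le C_1M$ for a constant $C_1$ independent of $\tau$.

Suppose an algorithm as in the theorem exists. Amplify its success probability and apply it to a constant number of independent copies of the reduction. This solves the Max-Cut problem in time $2^{cC_1M}\mathrm{poly}(M)$, a contradiction when $c<c_1/C_1$. ∎

## C Proofs for Global Minimization and Generalization

Let $D\ge n_L$ be a perfect square and put $\beta=D^{-1/2}$.

For each hidden layer $l$, keep every $\lceil n_{l-1}/D\rceil$-th admissible threshold, starting from the smallest. This grid has at most $D$ points. Rounding a threshold down to the grid changes (1) by at most $1/D$.

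A *core* is a sketch with hidden widths $\min(n_l,D)$, thresholds on these grids, and weights $\pm1$ above the first layer. Its first matrix $A$ has entries in $[-1,1]$. Apart from $A$, there are $2^{O(LD^2)}$ possible cores.

### C.1 A Short List of Cores

**Lemma C.1.** *Given $m$ examples, one can enumerate a list of $2^{O(LD^2)}m^D$ cores with the following property. For every network $w$, some listed core $Q$ satisfies $|r(Q;z_i)-r(w;z_i)|\le42\beta$ for all $i$.*

*Proof.* Part 3 of Theorem 5.1, followed by rounding of thresholds, gives a core $Q^*$ with

$$
\sup_z|r(Q^*;z)-r(w;z)|\le41\beta.\tag{5}
$$

Enumerate everything in $Q^*$ except its first matrix $A^*$. To approximate $A^*$, start from $A=0$. Whenever an example satisfies

$$
\operatorname{avg}_j|\langle A^*_j-A_j,x_i\rangle|>\beta,\tag{6}
$$

let $s_j\in\{\pm1\}$ be the sign of the $j$-th inner product. Replace $A$ by $A+\beta sx_i^\top$, clipped entrywise to $[-1,1]$.

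Let $\Phi$ be the average squared entry of $A-A^*$. Initially $\Phi=1$. Before clipping, an update changes $\Phi$ by

$$
\beta^2-2\beta\operatorname{avg}_j|\langle A^*_j-A_j,x_i\rangle|<-\beta^2,
$$

and clipping cannot increase it. There are therefore at most $D$ updates. When none is possible, (4) shows that using $A$ in place of $A^*$ changes every training radius by at most $\beta/2$.

An update is specified by a pair $(i,s)$. Enumerating all sequences of at most $D$ pairs gives at most $(m2^D+1)^D$ matrices, one of which is this $A$. ∎

### C.2 Expanding a Core

**Lemma C.2.** *Suppose $n_0,\dots,n_{L-1}\ge D\ln(2L)$. From any listed core $Q$, one can generate in polynomial time a network $\hat w$ such that $\sup_z|r(\hat w;z)-r(Q;z)|\le46\beta$ with probability at least $0.9$.*

*Proof.* Resample each hidden layer from size $D$ to size $n_l$. By Lemma A.2 and a union bound, with probability at least $0.95$ all the discrepancies satisfy

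$$
\Gamma_l\le\frac{9+1.1\sqrt{\ln(40L)}}{\sqrt{D\ln(2L)}}\le11\beta.
$$

Both versions of each layer have at least $D$ neurons, so the argument of Appendix A.4 applies. Every radius changes by at most $2(11\beta+2\beta)=26\beta$.

Next round the entries of the resulting $n_1\times n_0$ first matrix $A$ independently to signs, preserving their means. Call the result $W$. By (4), this changes every radius by at most

$$
Z=\frac1{2n_0n_1}\max_{s\in\{\pm1\}^{n_1},\,x\in\{\pm1\}^{n_0}}s^\top(W-A)x.
$$

Each of these $2^{n_0+n_1}$ sums is sub-Gaussian with variance parameter $n_0n_1$. Hence

$$
\mathbb EZ\le\frac12\sqrt{2\ln2\left(\frac1{n_0}+\frac1{n_1}\right)}\le\beta,
$$

and $Z\le20\beta$ with probability at least $0.95$. The final sketch has the required widths, binary weights and admissible thresholds, so it is a network. ∎

### C.3 Proof of Theorem 5.4

Take $D=\max(\lceil88/\varepsilon\rceil,n_L)^2$, and choose $C$ so that Lemma C.2 applies. Let $w^*$ minimize $\mathcal L_{\rm ex}(\cdot\,;\kappa)$.

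Call an example *violated* by a core $Q$ if $r(Q;z_i)\le\kappa-42\beta$. This can be decided exactly by the dynamic program of Appendix A.5.

**General case.** Choose the listed core with the fewest violated examples. The core that Lemma C.1 associates with $w^*$ violates only examples with $r(w^*;z_i)\le\kappa$. Our core therefore violates at most $m\,\mathcal L_{\rm ex}(w^*;\kappa)$ examples.

Expand it by Lemma C.2. With probability at least $0.9$, every example that was not violated has

$$
r(\hat w;z_i)>\kappa-88\beta\ge\kappa-\varepsilon.
$$

The size of the list gives the stated running time.

**Zero loss.** Suppose $r(w^*;z_i)>\kappa$ for every $i$. For each choice of the core apart from $A$, search a tree of depth $D$ rooted at $A=0$. At a node with no violated example, stop. Otherwise take the first violated example $i$, and branch over the at most $2^D$ sign vectors $s$ in the update of Lemma C.1.

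Consider the choice that agrees with the core $Q^*$ of $w^*$. By (5), $r(Q^*;z_i)>\kappa-41\beta$ for all $i$. On a violated example, the current core therefore differs from $Q^*$ in radius by more than $\beta$. By (4), this example satisfies (6).

The branch with the correct signs thus decreases $\Phi$ by more than $1/D$ at every step. It must reach a core with no violated example within $D$ steps.

The search visits $2^{O(LD^2)}$ nodes, each in time $2^{O(D)}\mathrm{poly}(n,m)$. Expanding any core at which it stops proves the claim. ∎

### C.4 Proof of Corollary 5.5

We use the margin bound of [22, Theorem 10.1]. For a class $\mathcal G$ of real functions and $t\in(0,1)$, the probability that some $g\in\mathcal G$ has

$$
\Pr[g\le0]\ge\frac1m\#\{i:g(z_i)<\kappa\}+t
$$

is at most $2\,\mathcal N_\infty(\kappa/2,\mathcal G,2m)\,e^{-mt^2/8}$. Here $\mathcal N_\infty$ is the largest sup-norm covering number of $\mathcal G$ on $2m$ points.

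Take $\mathcal G=\{r(w;\cdot)\}$. Then $r(w;z)\le0$ exactly when $f_w(x)\in T$. Choose $D=O(\kappa^{-2})$ with $42\beta\le\kappa/5$, and apply Lemma C.1, which has no width assumption, to any $2m$ examples.

Two networks associated with the same core have radii within $2\kappa/5<\kappa/2$ on all these examples. Choosing one network for each core that is used gives

$$
\ln\mathcal N_\infty(\kappa/2,\mathcal G,2m)=O\bigl(L\kappa^{-4}+\kappa^{-2}\ln(2m)\bigr).
$$

Solving for $t$ proves the corollary. ∎

## D Limitations and Future Work

**Additive accuracy.** The guarantees are informative when the radius exceeds $\varepsilon$. In the norm $\|\cdot\|_H$, the radius is at most the last layer's share of the weights, so $\|\cdot\|_\infty$ is the more useful norm for networks with a small output layer. The algorithms are not practical at the relative radii $10^{-5}$ to $10^{-3}$ used in [1]. Theorem 5.3 indicates that efficient guarantees at very small radii require further assumptions.

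**Shared perturbations.** Our objective agrees with the Hamming-SAM objective at zero loss and upper-bounds it otherwise. We do not approximate positive values of $\mathcal L_{\rm adv}$ when one perturbation must serve many examples.

**Other architectures.** Proposition 3.1 uses sign activations and the fact that neurons do not share weights. Convolutional networks and real-valued activations, both of which appear in the experiments of [1], are not covered.
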